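# Recommendation matching: what a larger batch can and cannot buy in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the Bayes-optimal regret of batch Bayesian Optimization (BO) depends on the batch size when the number of rounds is fixed. For every Gaussian prior, we show that any batch policy, even one with noiseless linear measurements, can be simulated round for round by a policy that draws each batch independently from the conditional law of its own final recommendation. In dimension $d$ the simulation also shrinks the batch: $d^{p+\epsilon}$ noisy evaluations per round match $d^{p+1-\epsilon}$ arbitrary measurements to leading order, for every integer $p$. This holds on every domain in the unit ball and for every kernel dominated by a Matérn or squared exponential kernel, with no symmetry assumption. For the squared exponential kernel on a grid and $d\ll m\ll d^2$, we determine the optimal simple and cumulative regret to leading order. The answer does not depend on the batch size $m$, and the simple regret strictly improves with every additional round.

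## 1 Introduction

An unknown function $f$ on a finite set $\mathcal X$ is to be maximized in $T$ rounds. In round $t$ a policy submits points $x_{t,1},\dots,x_{t,m}$. It then receives their values, each corrupted by independent $N(0,\sigma_n^2)$ noise, where $\sigma_n\ge0$.

With $f^*=\max_x f(x)$, the cumulative and simple regrets are
$$R_{T,m}=\sum_{t,i}\big(f^*-f(x_{t,i})\big),\qquad S_{T,m}=\min_{t,i}\big(f^*-f(x_{t,i})\big).$$
We also let a policy recommend a point $\hat x\in\mathcal X$ after its last round, and call $\mathbb E f(\hat x)$ its *value*. The supremum of the value over all policies is denoted by $V(T,m)$. It controls both regrets (Lemma 3.1).

**Assumption 1** (GP model). $f\sim\mathrm{GP}(0,k)$, where $k(x,x)\le1$ for all $x$, and $|\mathcal X|\ge2$.

Ren and Li [19] ask how much is gained by increasing $m$. Their algorithm, TS-RSR, coordinates the points of a batch so as to avoid redundancy. After an initialization phase its regret is $\tilde O(\sqrt{Tm\,\gamma_{Tm}\log|\mathcal X|})$, where $\gamma$ is the maximal information gain. In this bound, rounds and batch size are interchangeable. However, it is only an upper bound, and in high dimension it can be vacuous for every polynomial budget. This leaves the following question open.

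> **With the number of rounds fixed, what can a larger or better coordinated batch achieve that a smaller, independently drawn batch cannot?**

We answer it in three steps.

First, for every Gaussian prior, we show that one kind of batch suffices. It consists of independent draws from the current conditional law of the final recommendation. At accuracy $\delta\sqrt{\log|\mathcal X|}$, such batches simulate any policy in the same number of rounds. The batch grows by a factor depending only on $T$, $\delta$ and $\sigma_n$.

Second, in dimension $d$, we show that the batch can be made smaller by a factor of almost $d$. To leading order, $V(T,m)$ is constant between consecutive integer powers of $d$. The domain is arbitrary, the kernel need not be stationary or isotropic, and $T$ may grow as a small power of $d$.

Finally, we solve the standard example, the squared exponential kernel on a grid, for $d\ll m\ll d^2$. The limit of $V(T,m)/\sqrt d$ is the value of a scalar control problem. It follows that $T+1$ rounds of $d^{1.01}$ evaluations beat every policy with $T$ rounds of $d^{1.99}$ evaluations.

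## 2 Related work

Regret bounds for batch UCB and batch Thompson sampling appear in [8, 14], and TS-RSR [19] matches them. Takeno and Iwazaki [22] remove the multiplicative batch factor without an initialization phase. Sugiura, Takeuchi and Takeno [21] obtain a Bayesian simple regret bound that does not depend on the batch size. Trade-offs between regret and the number of batches, for RKHS functions in fixed dimension, are studied in [16, 17]. These results concern information-gain bounds or minimax rates. Ours concern the Bayes-optimal policy itself.

Choosing a batch to imitate another policy was proposed as a heuristic by Azimi, Fern and Fern [4]. Russo and Van Roy [20] apply probability matching to targets other than the maximizer. Our algorithm combines these two ideas. Part (a) of our main theorem is also an optimization analogue of the result of Krieg and Ullrich [15], that function values are nearly as good as linear information for $L_2$ approximation.

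Lengthscales of order $\sqrt d$, which is our scaling, are advocated for high-dimensional BO in [13]. Plateaus between integer powers of $d$ are known for kernel regression with uniformly random inputs on the sphere [11]. There the design is not adaptive and the loss is an average error.

The closest exact results concern restricted classes of algorithms. Benning and Döring [5] prove deterministic limits for gradient span algorithms on isotropic Gaussian functions. El Alaoui, Montanari and Sellke [2] optimize spin glasses by message passing. Huang and Sellke [12] show that the resulting threshold is optimal among Lipschitz algorithms. Our scalar problem is a discrete-time form of the control problem in [2], and the policy attaining it is a message passing scheme of their type. What is new is its optimality among all policies with a given number of rounds and a subquadratic batch size.

Our proofs use Talagrand's transport inequality [23] and a trace argument familiar from randomly pivoted Cholesky [6]. They also use the bound on standardized Gaussian maxima that drives the analysis in [19]. Lemma 5.2 belongs to the family of low-entropy decompositions of measures [1, 3, 9]. The versions in [1, 9] control covariances, whereas we need subgaussian tails. A different decomposition with subgaussian components appears in [24]. The objective in our proof is that of entropy-constrained quantization [7].

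## 3 Problem Setup and Preliminaries

The following lemma, proved in Appendix A.1, reduces both regrets to $V$. Note that $V(0,m)=0$.

**Lemma 3.1.** Let $\Delta(t,m)=\mathbb Ef^*-V(t,m)$. With infima over all policies, and for any positive integer $M\le m/T$,
$$\Delta(T-1,m)-\sqrt{2\log(Tm)}\le\inf\mathbb ES_{T,m}\le\Delta(T-1,m),$$
$$\sum_{t=0}^{T-1}\Delta(t,m)\le\frac1m\inf\mathbb ER_{T,m}\le\sum_{t=0}^{T-1}\Delta(t,M)+\frac{2T^2M}{m}\sqrt{2\log|\mathcal X|}.$$

**Linear policies.** Write $f(x)=\langle G,\phi(x)\rangle$. Here $\phi$ maps into a separable Hilbert space $\mathcal H$, $|\phi(x)|\le1$, and $G$ has independent $N(0,1)$ coordinates. In infinite dimension, $\langle G,v\rangle$ is the almost surely convergent coordinate series.

We enlarge $\mathcal H$ by extra coordinates when convenient. In particular, a noisy evaluation is the measurement $\langle G,\phi(x_{t,i})+\sigma_nu_{t,i}\rangle$, where the $u_{t,i}$ are orthonormal and orthogonal to all features.

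A *linear policy of width $m$* observes $\langle G,v\rangle$ for up to $m$ vectors $v\in\mathcal H$ per round. It chooses these vectors from past data and its own randomness. This covers ordinary batch policies, as well as exact derivatives and integrals of $f$.

**Experiments.** An *experiment* consists of $G$, a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$, finite-rank orthogonal projections $0=P_0\le\dots\le P_T$, and an $\mathcal F_T$-measurable $\hat x\in\mathcal X$. Each $\mathcal F_t$ is generated by a random element of a Polish space, and $P_t$ is $\mathcal F_{t-1}$-measurable. For every $t$ we require that
$$P_tG\text{ is }\mathcal F_t\text{-measurable},\qquad (I-P_t)G\mid\mathcal F_t\sim N(0,I-P_t).\tag{3.1}$$
The value of the experiment is $\mathbb E\langle G,\phi(\hat x)\rangle=\mathbb E\langle P_TG,\phi(\hat x)\rangle$.

Let $W_t=(P_t-P_{t-1})G$. By backward induction, (3.1) holds for all $t$ if and only if it holds for $t=T$ and
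$$W_t\text{ is }\mathcal F_t\text{-measurable},\qquad W_t\mid\mathcal F_{t-1}\sim N(0,P_t-P_{t-1})\qquad(1\le t\le T).\tag{3.2}$$

A linear policy defines an experiment, with $P_t$ the projection onto the span of the vectors measured so far. Conversely, every experiment can be run as a randomized policy with the same value. In round $t$, the policy observes $W_t$ and then draws the element generating $\mathcal F_t$ from its conditional law given $\mathcal F_{t-1}$ and $W_t$. By (3.2), this reproduces the joint law.

Two operations preserve (3.1) and leave $G$ and $\hat x$ unchanged.

* *Randomizing at time $t$.* Add a fresh independent random variable to $\mathcal F_s$ for all $s\ge t$.
* *Joining at time $t$.* Let $K$ be an $\mathcal F_t$-measurable finite-rank projection. For $s>t$, replace $\mathcal F_s$ by $\mathcal F_s\vee\sigma(KG)$. Replace $P_s$ by $P_s\vee K$, the projection onto the sum of the two ranges.

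Joining is valid because, given $\mathcal F_s$, observing $KG$ is equivalent to observing $(P_s\vee K-P_s)G$. That vector is conditionally independent of $(I-P_s\vee K)G$.

**Flat laws.** A law $\nu$ on $\mathbb R^d$ with mean $z$ is *$L$-flat* if
$$\nu\{x:\langle u,x-z\rangle\ge y\}\le e^{1-Ly^2}\quad\text{for all unit vectors }u\text{ and all }y>0.$$
Integrating the tail gives
$$\mathbb E_\nu\langle u,x-z\rangle^{2j}\le C_j|u|^{2j}L^{-j}\qquad(u\in\mathbb R^d,\ j\ge1).\tag{3.3}$$

## 4 Algorithm and statement of main result (Theorem 4.1)

Our algorithm starts from a reference policy and carries an imagined run of it as an internal state $\Xi_t$. Section 5.2 constructs the joint law of the states, the real observations and the recommendation. The conditional laws below refer to that construction.

> **Algorithm 1: Recommendation matching**
>
> **Input:** a $T$-round reference policy and a batch size $M$.
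>
> 1. Draw the initial state $\Xi_0$.
> 2. For $t=1,\dots,T$:
>    * Let $\nu_{t-1}$ be the conditional law of $\hat x$ given $\Xi_{t-1}$.
>    * Draw $x_{t,1},\dots,x_{t,M}$ independently from $\nu_{t-1}$ and observe their noisy values.
>    * Draw $\Xi_t$ from its conditional law given $\Xi_{t-1}$, the batch and the observations.
> 3. Recommend $\hat x$, which is a function of $\Xi_T$.

Batch Thompson sampling has the same form, with the maximizer of $f$ in place of $\hat x$. The second half of our theorem needs the following assumption.

**Assumption 2.** $\mathcal X$ lies in the unit ball of $\mathbb R^d$. There are $\Lambda\ge1$, $\alpha\in(0,1]$ and a probability measure $\pi$ on $[0,\infty)$ with $\int a^\alpha\,\pi(da)\le\Lambda$, such that $\Lambda\bar k-k$ is positive semidefinite on $\mathcal X$, where
$$\bar k(x,x')=\int e^{-a|x-x'|^2/2}\,\pi(da).$$

The squared exponential, rational quadratic and all Matérn kernels satisfy this, with constants independent of $d$. Coordinatewise lengthscales and input warpings can be absorbed into $\mathcal X$. The assumption also covers Gaussian polynomials of bounded degree whose coefficient covariance is bounded in operator norm. For these, lift the ball to the unit sphere of $\mathbb R^{d+1}$, where $\langle x,x'\rangle^j\preceq e\,j!\,e^{-|x-x'|^2/2}$.

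**Theorem 4.1.** Suppose Assumption 1 holds, and fix a $T$-round linear policy of width $m$. Algorithm 1 can be set up so that its recommendation has the same law as that of the reference policy, and its loss in value is bounded as follows.

(a) For every kernel and every $M$, the loss is at most
$$T\sqrt{6\log|\mathcal X|}\,\Big(\frac{(1+\sigma_n^2)Tm}{M}\Big)^{1/4}.$$

(b) Suppose Assumption 2 holds. Let $p\ge0$ be an integer and $\epsilon\in(0,1/2]$. If $m\le d^{p+1-\epsilon}$ and $M\ge d^{p+\epsilon}$, the loss is at most
$$C\,T^{5/4}d^{-c}\sqrt{d+\log|\mathcal X|},\qquad c=\frac{\alpha\epsilon}{16(p+1)},\tag{4.1}$$
where $C$ depends only on $p$, $\Lambda$ and $\sigma_n$. Moreover, each $\nu_t$ is $d^{1-\epsilon/(2p+2)}$-flat.

On domains such as grids, the value is of order $\sqrt d$ and (4.1) is of lower order. Part (b) then says that all batch sizes in $[d^{p+\epsilon},d^{p+1-\epsilon}]$ are equally good, and that removing the noise does not help. Flatness means that each batch forms a single cloud, with nearly orthogonal offsets from its center. Nothing is gained by spreading a batch over several promising regions.

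Since the law of $\hat x$ is preserved, the theorem also holds with any known prior mean.

For the squared exponential kernel, a whole batch can be replaced by one point.

**Corollary 4.2.** Let $k(x,x')=e^{-a|x-x'|^2/2}$, let $\mathcal X$ lie in the unit ball, and let $d^{p+\epsilon}\le m\le d^{p+1-\epsilon}$. Consider policies that choose one point of $\operatorname{conv}\mathcal X$ per round and observe the Taylor polynomial of $f$ of degree $p$ there. Their optimal $T$-round value differs from $V(T,m)$ by at most (4.1), with $C$ depending on $p$, $a$ and $\sigma_n$.

We next compute the first plateau. Fix $a>0$ and a finite set $S\subset[-1,1]$ with $|S|\ge2$. A *scalar strategy* consists of:

* a filtration $\mathcal A_0\subset\dots\subset\mathcal A_T$;
* standard Gaussians $g_1,\dots,g_T$, where $g_t$ is $\mathcal A_t$-measurable and independent of $\mathcal A_{t-1}$;
* an $\mathcal A_T$-measurable variable $Y\in S$.

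Put $r_t=\mathbb E\operatorname{Var}(Y\mid\mathcal A_t)$, $\theta_0=0$, and $\theta_t=ae^{-ar_{t-1}}$ for $t\ge1$. Define $v_0=0$ and
$$v_T=\sup\sum_{t=1}^T\sqrt{\theta_t-\theta_{t-1}}\;\mathbb E[g_tY],\tag{4.2}$$
where the supremum is over scalar strategies.

**Theorem 4.3.** Let $\mathcal X=d^{-1/2}S^d$ and $k(x,x')=e^{-a|x-x'|^2/2}$. Fix $T$ and $\sigma_n\ge0$. Let $d\to\infty$ with $m/d\to\infty$ and $m/d^2\to0$. Then $V(T,m)/\sqrt d\to v_T$, and
$$\inf\mathbb ES_{T,m}=\mathbb Ef^*-\sqrt d\,v_{T-1}+o(\sqrt d),$$
$$\frac1m\inf\mathbb ER_{T,m}=T\,\mathbb Ef^*-\sqrt d\sum_{t=0}^{T-1}v_t+o(\sqrt d).$$
Furthermore, $v_0<v_1<v_2<\cdots$.

In the original units, this is the grid $S^d$ with lengthscale $\sqrt{d/a}$, and $\mathbb Ef^*=\Theta(\sqrt d)$. Hence, in this range, no batch algorithm matches the best sequential policy with the same budget. This includes TS-RSR.

There is no conflict with [19], because here $\gamma_n$ is linear in $n$ over every polynomial horizon. The lower end of the range of $m$ is of the right order, since $V(T,m)\le\sup\mathbb E|P_TG|\le\sqrt{Tm}$.

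**Remark 1** (Compact domains). Under Assumption 2, $\mathbb E(f(x)-f(x'))^2\le2\Lambda^2|x-x'|^{2\alpha}$. By Dudley's entropy bound, rounding the recommendation to a $1/d$-net of a compact domain costs $O(d^{-\alpha}\sqrt{d\log d})$. The net has log-cardinality $O(d\log d)$, and evaluations off the net are linear measurements. So (4.1) extends to compact subsets of the ball, with $\log|\mathcal X|$ replaced by $d\log(3d)$.

## 5 Proof of Theorem 4.1

**Decomposition of the loss.** We first show that a measurement can be imagined instead of performed, provided that it is nearly orthogonal to the feature of the final recommendation. It does not matter how strongly the measurement influences later decisions.

**Lemma 5.1.** Take an experiment $(G,\mathcal F_t,P_t,\hat x)$. Let $0=K_0\le\dots\le K_T$ be projections such that $K_t\le P_t$ and $K_t$ is $\mathcal F_{t-1}$-measurable. Put
$$D_t=P_t-K_t,\qquad\eta_t^2=\mathbb E|D_t\phi(\hat x)|^2.$$
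There is an experiment $(G',\mathcal F'_t,K_t,\hat x)$ whose value differs from the original by at most $\sqrt{6\log|\mathcal X|}\sum_t\eta_t$. Moreover, $\mathcal F'_t\supset\mathcal F_t$, and $\hat x$ has the same conditional law given $\mathcal F'_t$ as given $\mathcal F_t$.

*Proof.* Let $\Gamma_1,\dots,\Gamma_T$ be fresh independent copies of $G$. Set $G^{(0)}=G$ and
$$G^{(t)}=K_tG^{(t-1)}+D_t\Gamma_t+(I-P_t)G.$$
Let $W'_t=(K_t-K_{t-1})G^{(t-1)}$ and $\mathcal F'_t=\mathcal F_t\vee\sigma(W'_1,\dots,W'_t)$.

We have $P_tG^{(t-1)}=P_{t-1}G^{(t-1)}+W_t$. By induction, $P_tG^{(t-1)}$ is measurable with respect to $\mathcal F_t\vee\sigma(\Gamma_1,\dots,\Gamma_{t-1})$. This $\sigma$-field therefore contains $\mathcal F'_t$, which proves the claim about the law of $\hat x$. It also gives
$$(I-K_t)G^{(t)}=D_t\Gamma_t+(I-P_t)G\sim N(0,I-K_t)\quad\text{given }\mathcal F'_t.\tag{5.1}$$
Thus the $W'_t$ satisfy (3.2) for the projections $K_t$. Since $K_tG^{(t)}=W'_1+\dots+W'_t$, taking $G'=G^{(T)}$ gives an experiment.

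To compare the values, note that $G^{(t-1)}-G^{(t)}=D_t(G^{(t-1)}-\Gamma_t)$. The term with $\Gamma_t$ contributes zero, by independence. Define
$$Z_x=\frac{\langle G^{(t-1)},D_t\phi(x)\rangle}{|D_t\phi(x)|},$$
with $0/0=0$. The projection $D_t$ is $\mathcal F'_{t-1}$-measurable and orthogonal to $K_{t-1}$. By (5.1), each $Z_x$ is conditionally standard Gaussian or zero. Jensen's inequality and $\mathbb Ee^{Z_x^2/4}\le\sqrt2$ give $\mathbb E\max_xZ_x^2\le6\log|\mathcal X|$, as in [19]. By Cauchy–Schwarz,
$$\big|\mathbb E\langle G^{(t-1)},D_t\phi(\hat x)\rangle\big|\le\sqrt{6\log|\mathcal X|}\,\eta_t.$$
Summing over $t$ completes the proof. ∎

**Proof outline of Theorem 4.1.** We apply Lemma 5.1 with $K_t$ the projection onto the span of our own evaluations.

1. Section 5.1 shows that the conditional law of $\hat x$ can be made $L$-flat at a cost of $\sqrt{2L}$ per round.
2. Section 5.2 assembles the new experiment.
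3. Section 5.3 bounds $\eta_t$ by a block of eigenvalues of the kernel under $\nu_{t-1}$.
4. Section 5.4 shows that flat laws have almost no spectral mass between ranks $d^{p+\epsilon}$ and $d^{p+1-\epsilon}$.

### 5.1 Making the recommendation flat

Let $H$ denote Shannon entropy, in nats.

**Lemma 5.2.** Let $\nu$ be a finitely supported law on the unit ball, and let $L>0$. Its support has a partition of entropy at most $L$ such that $\nu(\cdot\mid A)$ is $L$-flat for every cell $A$.

*Proof.* Write $z_A$ for the mean of $\nu(\cdot\mid A)$. Choose a partition $\mathcal P$ that maximizes
$$\sum_{A\in\mathcal P}\nu(A)|z_A|^2-\frac{H(\mathcal P)}{L}.$$
The sum is at most 1, and the trivial partition has a nonnegative objective. Hence $H(\mathcal P)\le L$.

Let $B$ be a nonempty proper subset of a cell $A$, and let $s=\nu(B\mid A)$. Splitting $A$ into $B$ and $A\setminus B$ raises the sum by at least $\nu(A)\,s\,|z_B-z_A|^2$. It raises the entropy by at most $\nu(A)\,s\log(e/s)$. Maximality gives
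$$|z_B-z_A|^2\le\frac{\log(e/s)}{L}.$$
Apply this to $B=\{x\in A:\langle u,x-z_A\rangle\ge y\}$, if that set is nonempty. Then $|z_B-z_A|\ge y$, so $s\le e^{1-Ly^2}$. ∎

The cell containing $\hat x$ is known only at the end of a run. The next lemma lets a policy commit to it in advance.

We use Talagrand's inequality [23] in the following form. Let $\mu$ have a density with respect to the standard Gaussian law $\mathcal N$ on $\mathbb R^n$. Let $\mathcal T$ be the increasing triangular map that sends $\mu$ to $\mathcal N$. Then
$$\int|\mathcal T(w)-w|^2\,\mu(dw)\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N).$$
The map is built from conditional distribution functions, so it is measurable in any parameters of $\mu$.

**Lemma 5.3.** Take an experiment, a time $t$, and an $\mathcal F_T$-measurable variable $U$ with finitely many values. Add $U$ to $\mathcal F_s$ for all $s\ge t$. There is a $G'$ that forms an experiment with this filtration and the same $P_s$ and $\hat x$, and that satisfies
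$$\mathbb E|G-G'|^2\le2H(U\mid\mathcal F_t).$$
In particular, the value changes by at most $\sqrt{2H(U\mid\mathcal F_t)}$.

*Proof.* Fix $s>t$. Given $\mathcal F_{s-1}$ and $U$, the law of $W_s$ has a density with respect to $N(0,P_s-P_{s-1})$. Its expected divergence from this Gaussian law is
$$I(U;W_s\mid\mathcal F_{s-1})\le H(U\mid\mathcal F_{s-1})-H(U\mid\mathcal F_s).$$
Let $W'_s$ be the image of $W_s$ under the triangular map, in an $\mathcal F_{s-1}$-measurable basis of the range of $P_s-P_{s-1}$. Put
$$G'=G+\sum_{s>t}(W'_s-W_s).$$
Then (3.2) holds for the enlarged filtration. Also (3.1) holds at time $T$, since $\mathcal F_T$ and $(I-P_T)G$ are unchanged. The differences $W'_s-W_s$ are mutually orthogonal. Their expected squared norms are bounded by Talagrand's inequality, and these bounds telescope. ∎

### 5.2 Construction of the new experiment

Start from the experiment of the reference policy, and put $K_0=0$. For $t=0,\dots,T-1$, perform the following steps in order.

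1. *Flatten.* Apply Lemma 5.2 to the law of $\hat x$ given $\mathcal F_t$, breaking ties by a fixed rule. Apply Lemma 5.3 at time $t$, with $U$ the cell containing $\hat x$.
2. *Choose.* Let $\nu_t$ be the law of $\hat x$ given the current $\mathcal F_t$. Choose an $\mathcal F_t$-measurable projection $K_{t+1}\ge K_t$, randomizing at time $t$ if needed.
3. *Join* $K_{t+1}$ at time $t$.

Later iterations do not alter $\mathcal F_t$, $P_{t+1}$ or $\hat x$. At the end, $P_t$ is the join of $K_t$ with the reference projection. Therefore $D_t=P_t-K_t$ has rank at most
$$n:=Tm.$$

Now apply Lemma 5.1. The resulting experiment measures only the $K_t$, has the original recommendation, and has the $L$-flat conditional laws $\nu_t$. Its loss in value is at most
$$T\sqrt{2L}+\sqrt{6\log|\mathcal X|}\sum_{t=1}^T\eta_t.\tag{5.2}$$
If step 1 is skipped, the first term disappears and $\mathcal X$ need not lie in $\mathbb R^d$.

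For Algorithm 1, step 2 draws $x_{t+1,1},\dots,x_{t+1,M}$ independently from $\nu_t$. It forms $K_{t+1}$ by adding the vectors $\phi(x_{t+1,i})+\sigma_nu_{t+1,i}$ to the range of $K_t$, using fresh noise coordinates. Observing $K_tG'$ is then the same as observing the noisy values.

Let $\Xi_t$ consist of the information in $\mathcal F_t$ before this draw, together with $W'_1,\dots,W'_t$. These vectors are functions of that information and of the independent $\Gamma_s$. Hence, given $\Xi_t$, the recommendation has law $\nu_t$ and the next batch has law $\nu_t^{\otimes M}$. Running the experiment as in Section 3 gives Algorithm 1.

### 5.3 Bounding $\eta_t$

For a law $\nu$ on $\mathcal X$, let $C_\nu=\mathbb E_\nu[\phi(x)\otimes\phi(x)]$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues and $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

**Lemma 5.4.** For Algorithm 1 and every integer $N\ge1$,
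$$\eta_t^2\le\sqrt{\frac{(1+\sigma_n^2)N}{M}}+\mathbb E\sum_{N<j\le n}\lambda_j(C_{\nu_{t-1}}).$$

*Proof.* Condition on the information available just before batch $t$ is drawn, and put $C=C_{\nu_{t-1}}$. Let $v_i=\phi(x_{t,i})+\sigma_nu_{t,i}$. Let $Q_i$ project onto the orthogonal complement of the range of $K_{t-1}$ and of $v_1,\dots,v_i$.

We have $Q_{i-1}u_{t,i}=u_{t,i}$, $Cu_{t,i}=0$ and $|v_i|^2\le1+\sigma_n^2$. Therefore
$$\operatorname{tr}(Q_{i-1}C)-\operatorname{tr}(Q_iC)\ge\frac{\langle\phi(x_{t,i}),Q_{i-1}CQ_{i-1}\phi(x_{t,i})\rangle}{1+\sigma_n^2}.$$
Averaging the numerator over $x_{t,i}$ gives $\|Q_{i-1}CQ_{i-1}\|_F^2$. These norms decrease with $i$, and $\operatorname{tr}C\le1$. Summing over $i$ yields
$$\mathbb E\|Q_MCQ_M\|_F^2\le\frac{1+\sigma_n^2}{M}.$$

Given the batch as well, $D_t$ is determined and $\hat x$ still has law $\nu_{t-1}$. So the conditional mean of $|D_t\phi(\hat x)|^2$ is $\operatorname{tr}(D_tC)$. Since $D_t\le Q_M$ and $D_t$ has rank at most $n$,
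$$\operatorname{tr}(D_tC)\le\sum_{j\le n}\lambda_j(Q_MCQ_M)\le\sqrt N\,\|Q_MCQ_M\|_F+\sum_{N<j\le n}\lambda_j(C).$$
Take expectations. ∎

### 5.4 Bounding the eigenvalues under a flat law

**Lemma 5.5.** Suppose Assumption 2 holds, $\nu$ is $L$-flat and $\tau\in(0,1]$. Let $N=\lceil3(p+1)d^p/\tau\rceil$. Then
$$\sum_{N<j\le n}\lambda_j(C_\nu)\le C_p\Lambda\,\tau^{-2(p+1)}\sqrt{\frac{n}{L^{p+1}}}+4\Lambda^2\tau^{2\alpha}.$$

*Proof.* The nonzero eigenvalues of $C_\nu$ are those of the integral operator of $k$ on $L^2(\nu)$. By domination, they are at most $\Lambda$ times those for $\bar k$. It therefore suffices to treat $\bar k$.

Let $z$ be the mean of $\nu$, and write $\delta=x-z$. A feature map for $\bar k$, with values in $L^2\big(\pi;\bigoplus_j(\mathbb R^d)^{\otimes j}\big)$, is
$$\bar\phi(\delta)(a)=e^{-a|\delta|^2/2}\Big(\sqrt{a^j/j!}\;\delta^{\otimes j}\Big)_{j\ge0}.\tag{5.3}$$
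Write $\delta=|\delta|\omega$ with $|\omega|=1$, and round $|\delta|$ down to a multiple $\rho$ of $\tau$. Decompose
$$\bar\phi(\delta)=\ell+r+e.$$
Here $\ell$ consists of the blocks $j\le p$ of $\bar\phi(\rho\omega)$, the vector $r$ consists of its remaining blocks, and $e$ is the rounding error.

*The low-degree part.* The radius $\rho$ takes at most $3/\tau$ values. Hence $\ell$ lies in a fixed subspace of dimension at most $N$.

*The rounding error.* Since $1-e^{-y}\le y^\alpha$ for $y\ge0$,
$$|e|^2\le2\int\big(1-e^{-a\tau^2/2}\big)\,\pi(da)\le2\Lambda\tau^{2\alpha}.$$

*The high-degree part.* For two independent draws from $\nu$,
$$\langle r,r'\rangle=\sum_{j>p}\langle\omega,\omega'\rangle^j\int\frac{(a\rho\rho')^j}{j!}\,e^{-a(\rho^2+\rho'^2)/2}\,\pi(da).$$
The integrals are nonnegative and sum to at most 1. They vanish unless $\rho,\rho'\ge\tau$. Thus $|\langle r,r'\rangle|\le(|\langle\delta,\delta'\rangle|/\tau^2)^{p+1}$. By (3.3) and $|\delta'|\le2$,
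$$\|\mathbb E\,r\otimes r\|_F^2=\mathbb E\langle r,r'\rangle^2\le C_p\,\tau^{-4(p+1)}L^{-(p+1)}.$$

On the orthogonal complement of the subspace containing $\ell$, the second-moment operators of $\bar\phi$ and of $r+e$ have the same quadratic form. By the min–max principle,
$$\lambda_{N+j}(\mathbb E\,\bar\phi\otimes\bar\phi)\le\lambda_j\big(2\,\mathbb E\,r\otimes r+2\,\mathbb E\,e\otimes e\big).$$
The sum of the right side over $j\le n$ is at most $2\sqrt n\,\|\mathbb E\,r\otimes r\|_F+2\,\mathbb E|e|^2$. ∎

### 5.5 Proof of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* For (a), skip the flattening step and take $N=n$ in Lemma 5.4. Then (5.2) is the stated bound.

For (b), take
$$L=d^{1-\epsilon/(2p+2)},\qquad\tau=d^{-\epsilon/(16(p+1))},$$
and let $N$ be as in Lemma 5.5. We have $n/L^{p+1}\le Td^{-\epsilon/2}$, $\tau^{-2(p+1)}=d^{\epsilon/8}$ and $N/M\le Cd^{-\epsilon/2}$. Lemmas 5.4 and 5.5 give
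$$\eta_t^2\le C\big(d^{-\epsilon/4}+\sqrt T\,d^{-\epsilon/8}+d^{-2c}\big)\le C'\sqrt T\,d^{-2c}.$$
Also $\sqrt L\le d^{1/2-c}$. Substituting into (5.2) gives (4.1). ∎

*Proof of Corollary 4.2.* A Taylor policy is linear, of width at most $(p+1)d^p$. So Theorem 4.1(a) gives one inequality.

For the other, use the construction of Section 5.2 with $L$ as above. Let $z$ be the mean of $\nu_t$. Form $K_{t+1}$ by adding the derivatives of $\phi$ of order at most $p$ at $z$.

In the representation (5.3), these derivatives span the symmetric tensors in the blocks $j\le p$. The component $r$ of $\phi$ orthogonal to them therefore satisfies $|\langle r,r'\rangle|\le|a\langle\delta,\delta'\rangle|^{p+1}$. Since $D_{t+1}\phi=D_{t+1}r$, we get from (3.3) that
$$\eta_{t+1}^2\le\sqrt n\;\mathbb E\,\|\mathbb E_{\nu_t}\,r\otimes r\|_F\le C\sqrt{n/L^{p+1}}.$$
Apply (5.2). ∎

## 6 Exact regret on a grid: proof of Theorem 4.3

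Here $\log|\mathcal X|=O(d)$. Let $\xi(q)=e^{aq}$, and use the feature map
$$\phi(x)=e^{-a|x|^2/2}\,\Phi(x),\qquad\Phi(x)=\Big(\sqrt{a^j/j!}\;x^{\otimes j}\Big)_{j\ge0}.$$
The map $\Phi$ and its derivative $\Phi'$ are bounded and Lipschitz on the ball of radius 2, uniformly in $d$. Differentiating $\langle\Phi(y),\Phi(y')\rangle=\xi(y\cdot y')$ gives
$$\begin{aligned}\langle\Phi'(y)u,\Phi(y')\rangle&=\xi'(y\cdot y')\,u\cdot y',\\ \langle\Phi'(y)u,\Phi'(y')u'\rangle&=\xi'(y\cdot y')\,u\cdot u'+\xi''(y\cdot y')\,(u\cdot y')(u'\cdot y).\end{aligned}\tag{6.1}$$
We write $A\approx B$ if $\mathbb E|A-B|^2\to0$.

### 6.1 The new gradient information in each round

Let $z_t=\mathbb E[\hat x\mid\mathcal F_t]$, so that $z_T=\hat x$. Assume that
$$\|\operatorname{Cov}(\hat x\mid\mathcal F_t)\|_{\rm op}\le\varepsilon_d\to0\qquad(t<T).\tag{6.2}$$
Let $\Pi_t$ project onto the span of $z_0,\dots,z_t$. Then $\mathbb E|\Pi_t(\hat x-z_t)|^2\le(t+1)\varepsilon_d$. Together with Jensen's inequality, this gives
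$$\Pi_t\hat x\approx z_t,\qquad\Pi_tz_{t+1}\approx z_t.\tag{6.3}$$

For $t\ge1$ define
$$B_t=\big[\Phi'(z_{t-1})-\Phi'(\Pi_{t-2}z_{t-1})\big](I-\Pi_{t-1}),$$
$$b_t=\xi'(|z_{t-1}|^2)-\xi'(|\Pi_{t-2}z_{t-1}|^2),$$
omitting the subtracted terms when $t=1$. Formula (6.1) yields the exact identities
$$B_t^*B_t=b_t(I-\Pi_{t-1}),\qquad B_t^*B_s=0,\qquad B_t^*\Phi(z_s)=0\qquad(s<t).$$

Define $E_t$ to equal $B_t/\sqrt{b_t}$ on $(\ker B_t)^\perp$. On $\ker B_t$, let it be the inclusion into a fresh copy of $\mathbb R^d$ orthogonal to all features. The maps $E_t:\mathbb R^d\to\mathcal H$ are isometries with mutually orthogonal ranges. Each $E_t$ depends only on $z_0,\dots,z_{t-1}$.

Put $u_t=(I-\Pi_{t-1})\hat x$. By (6.3), $\hat x\approx z_{t-1}+u_t$. By (6.1),
$$E_t^*\Phi(z_{t-1}+u_t)=\sqrt{b_t}\,u_t.$$
Let $\Theta_0=0$ and $\Theta_t=a\exp\big(-a(|z_T|^2-|z_{t-1}|^2)\big)$. Using (6.3) once more, we obtain
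$$E_t^*\phi(\hat x)\approx\sqrt{(\Theta_t-\Theta_{t-1})_+}\;(\hat x-z_{t-1}).\tag{6.4}$$

### 6.2 Bounding the value from below

Fix a scalar strategy and put $Y_t=\mathbb E[Y\mid\mathcal A_t]$. We run $d$ copies of the sequence $(Y_0,g_1,Y_1,\dots,g_T,Y_T)$, and set $z_t=d^{-1/2}(Y_{t,i})_{i\le d}$.

Draw the $Y_{0,i}$ independently. In round $t$, measure $\mathbf g_t=E_t^*G$. Use its $i$-th coordinate as the variable $g_t$ of the $i$-th copy. Then draw $Y_{t,i}$ from its conditional law given the earlier entries of that copy. Finally, recommend $z_T$.

The ranges of the $E_t$ are orthogonal, so $\mathbf g_t$ is standard Gaussian and independent of the past. The copies are therefore independent and have the intended law. In particular $z_t=\mathbb E[\hat x\mid\mathcal F_t]$, and (6.2) holds with $\varepsilon_d=1/d$. By the law of large numbers, $\Theta_t\approx\theta_t$.

Since $\mathbb E|\mathbf g_t|^2=d$, (6.4) shows that the value is
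$$\sum_t\mathbb E\langle\mathbf g_t,E_t^*\phi(\hat x)\rangle=\sqrt d\sum_t\sqrt{\theta_t-\theta_{t-1}}\;\mathbb E[g_tY]+o(\sqrt d).$$
This linear policy has width $d$. As $m/d\to\infty$, Theorem 4.1(a) converts it into a policy with $m$ noisy evaluations per round, at a loss of $o(\sqrt d)$. Hence $\liminf V(T,m)/\sqrt d\ge v_T$.

### 6.3 Bounding the value from above

Take any linear policy of width $m=o(d^2)$, where $m\ge1$. Apply the construction of Section 5.2 with $L=m^{1/4}d^{1/2}$. Then $L=o(d)$ and $\sqrt n/L\to0$. By (3.3), condition (6.2) holds with $\varepsilon_d=C/L$.

Let $K_t$ project onto the span of the ranges of $E_1,\dots,E_t$ and the vectors $\Phi(z_0),\dots,\Phi(z_{t-1})$.

*Reduction to the measurements $K_t$.* Write
$$\Phi(z_{t-1}+u_t)=\Phi(z_{t-1})+\Phi'(z_{t-1})u_t+r(u_t).$$
The first term lies in the range of $K_t$. By (6.3) and telescoping, the second is $\approx\sum_{s\le t}B_su_t$, which also lies in that range.

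Let $u,u'$ be conditionally independent copies of $u_t$ given $\mathcal F_{t-1}$, and put $q=|z_{t-1}|^2$. By (6.1),
$$\langle r(u),r(u')\rangle=\xi(q+u\cdot u')-\xi(q)-\xi'(q)\,u\cdot u'=O\big((u\cdot u')^2\big).$$
Now $u_t$ is an $\mathcal F_{t-1}$-measurable projection of $\hat x-z_{t-1}$. So (3.3) bounds the Hilbert–Schmidt norm of the conditional second moment of $r(u_t)$ by $C/L$. It follows that
$$\eta_t^2\le C\sqrt n/L+o(1)=o(1).$$
By (5.2), at a loss of $o(\sqrt d)$ we may assume that the experiment measures only the $K_t$. We continue to denote its filtration by $\mathcal F_t$.

*Fixing the radii.* Fix $\zeta>0$. Let $U$ be the vector $(|z_0|^2,\dots,|z_T|^2)$, with each entry rounded down to a multiple of $\zeta$. It takes at most $N_\zeta$ values, where $N_\zeta$ does not depend on $d$. Apply Lemma 5.3 to $U$ at time 0, at a cost of $O(1)$. Call the resulting Gaussian vector $G$, and let $\mathbf g_t=E_t^*G$.

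By the identities in Section 6.1, $K_t-K_{t-1}$ equals $E_tE_t^*$ plus an $\mathcal F_{t-1}$-measurable projection of rank at most one. Thus $\mathbf g_t$ is standard Gaussian given $\mathcal F_{t-1}$ and $U$, and the value is
$$\sum_t\mathbb E\langle\mathbf g_t,E_t^*\phi(\hat x)\rangle+O(T).\tag{6.5}$$

*Extracting a scalar strategy.* Condition on $U$, and draw an independent uniform index $i\le d$. Put
$$\mathcal A_t=\mathcal F_t\vee\sigma(i),\qquad g_t=\mathbf g_{t,i},\qquad Y=\sqrt d\,\hat x_i.$$
This is a scalar strategy. Its variances are
$$r_t(U)=\mathbb E\big[\,|\hat x|^2-|z'_t|^2\mid U\,\big],\qquad z'_t=\mathbb E[\hat x\mid\mathcal F_t,U].$$

For any event $B$, (6.2) and Cauchy–Schwarz give
$$\big|\mathbb E[(\hat x-z_t)1_B\mid\mathcal F_t]\big|^2\le\varepsilon_d\,\mathbb P(B\mid\mathcal F_t).$$
Applying this to each value of $U$ shows that $\mathbb E|z'_t-z_t|^2\le N_\zeta\,\varepsilon_d$. Hence $r_t(U)$ differs from $|z_T|^2-|z_t|^2$ by $O(\zeta)+o(1)$ in $L^1$. Consequently, the square root in (6.4) differs from $\sqrt{\theta_t(U)-\theta_{t-1}(U)}$ by $O(\sqrt\zeta)+o(1)$ in $L^2$.

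Finally, $\mathbb E[\langle\mathbf g_t,z_{t-1}\rangle\mid U]=0$. So (6.5) equals
$$\sqrt d\;\mathbb E\sum_t\sqrt{\theta_t(U)-\theta_{t-1}(U)}\;\mathbb E[g_tY\mid U]+O(\sqrt{\zeta d})+o(\sqrt d).$$
For each value of $U$, the sum is at most $v_T$. Letting $d\to\infty$ and then $\zeta\to0$ proves that $\limsup V(T,m)/\sqrt d\le v_T$.

The two regret formulas follow from Lemma 3.1 with $M=\lceil\sqrt{md}\rceil$. Strict monotonicity is proved in Appendix A.2. ∎

## 7 Conclusion

For Gaussian priors, independent draws from the conditional law of the final recommendation can replace any batch design, with the same number of rounds. In high dimension this makes the optimal regret insensitive to the batch size between consecutive powers of $d$. On a grid, one extra round is worth more than any increase of the batch size within $d\ll m\ll d^2$.

Our results are information-theoretic: the conditional laws in Algorithm 1 may be expensive to compute. We give no new upper bound for TS-RSR itself. Explicit formulas on the grid for $p\ge2$, and the transitions at $m\asymp d^p$, are not treated here.

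## Appendix A Useful results for Theorem 4.3

### A.1 Proof of Lemma 3.1

Condition on the first $T-1$ rounds and on the policy's randomness. All $Tm$ query points are then determined. Their values differ from their posterior means by centered Gaussians of variance at most 1. Hence
$$\mathbb E\max_{t,i}f(x_{t,i})\le V(T-1,m)+\sqrt{2\log(Tm)}.$$
For the other inequality on simple regret, query a near-optimal recommendation in the last round.

Each query in round $t+1$ is the recommendation of a $t$-round policy. This gives the lower bound on cumulative regret.

For the upper bound, run near-optimal $t$-round policies of batch size $M$ in parallel, one for each $t<T$. In round $t+1$, use all remaining slots to query the recommendation of the $t$-round policy. The parallel policies use at most $T^2M$ slots in total. Each such slot has expected regret at most $\mathbb E(\max f-\min f)\le2\sqrt{2\log|\mathcal X|}$. ∎

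### A.2 Every additional round helps

Taking $Y$ to be a nonconstant nondecreasing function of $g_1$ gives $v_1>0$. Suppose that $v_T>v_{T-1}$. Take a strategy whose value is within $\zeta\le(v_T-v_{T-1})/2$ of $v_T$.

The first $T-1$ terms of (4.2) sum to at most $v_{T-1}$, as is seen by replacing $\mathcal A_{T-1}$ with $\mathcal A_T$. The last term is at most $\sqrt{a\,r_{T-1}}$. Thus $r_{T-1}$ is bounded below by a positive constant that does not depend on $\zeta$.

Add a round with an independent Gaussian $g_{T+1}$. For $y\ge1$, let $s=\mathbb P(|g_{T+1}|>y)$ and
$$Y'=\begin{cases}\max S,&g_{T+1}>y,\\ \min S,&g_{T+1}<-y,\\ Y,&\text{otherwise.}\end{cases}$$
For $t\le T$, the conditional mean $\mathbb E[Y'\mid\mathcal A_t]$ equals $(1-s)\mathbb E[Y\mid\mathcal A_t]$ plus a constant. Therefore
$$\mathbb E[g_tY']=(1-s)\mathbb E[g_tY],\qquad r'_t=r'_T+(1-s)^2r_t,\qquad r'_T\le4s.$$
It follows that $\theta'_t-\theta'_{t-1}=(1+O(s))(\theta_t-\theta_{t-1})$ for $t\le T$. So the first $T$ terms of (4.2) change by $O(s)$.

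For the new term, the factor
$$\theta'_{T+1}-\theta'_T=ae^{-ar'_T}\big(1-e^{-a(1-s)^2r_{T-1}}\big)$$
is bounded below by a positive constant. Moreover,
$$\mathbb E[g_{T+1}Y']\ge\tfrac12(\max S-\min S)\,ys.$$
Hence $v_{T+1}\ge v_T-\zeta+s(c'y-C')$, where $c'>0$ and $C'$ do not depend on $\zeta$ or $y$. Fix $y>\max(1,C'/c')$ and let $\zeta\to0$. ∎
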